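\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\e}{\mathrm e}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}
\title{Sharp limits on the somatic control of synaptic noise in a queuing model of axonal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A single cell body supplies vesicles to thousands of synapses. We determine how much of the resulting synaptic noise can be removed by regulating the insertion of vesicles into the axon. In our model vesicles move independently, with arbitrary capture probabilities and transit time distributions. Within a synapse, resources degrade at rate $\gamma$ and vesicles are released for further transport at rate $\beta$. Insertion follows any causal feedback protocol with a mild moment bound, and the protocol may observe the whole axon without error or delay. We prove that the synaptic Fano factors satisfy $\sum_k(1-F_k)_+\le(1+\sqrt R)/2$, where $R=1+\beta/\gamma$, whatever the number of synapses and the copy numbers. Measured relative to Poisson insertion of vesicles of the same size, the total reduction is at most $(1+R)/2$. Over this class of models both constants are optimal for every $R$. In particular, if vesicles of size $C$ are delivered irreversibly to $M$ synapses, no protocol brings the average steady-state Fano factor below $(1-1/M)(C+1)/2$. With reversible delivery, reaching half the Poisson variance at all $M$ synapses requires $R\ge(M-1)^2$.
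\end{abstract}
\end{frontmatter}

\section{Introduction}

Many components of a synapse are made in the soma, packed into vesicles, and carried along the axon by molecular motors. A vesicle passes many \emph{en passant} synapses, and which one captures it is largely a matter of chance. Capture need not be permanent, since vesicles can be released and recaptured elsewhere \cite{Wong}. Population models show that such reversible delivery evens out the mean distribution of resources, a property known as synaptic democracy \cite{BL}. Related deterministic models have exposed trade-offs between the speed and accuracy of delivery \cite{Williams}, and have been used to study feedback from synapses to the soma \cite{AOF}.

Fluctuations about the mean call for a discrete model, and queuing theory provides a natural one \cite{PMR,B}. Bressloff \cite{B} treated each synapse as an infinite server queue, fed irreversibly by vesicles that contain $C$ resources. For periodic insertion he found that the Fano factor (variance divided by mean) of the $k$th synapse lies between $(C+1-C\pi_k)/2$ and $(C+1)/2$, where $\pi_k$ is the probability of capture by that synapse. The upper value is the one produced by Poisson insertion. Later work has dealt with finitely many servers \cite{GB} and with time-dependent Poisson insertion \cite{GLB}. In none of these queuing models does insertion respond to the contents of the synapses. Since $\pi_k$ is small in a large array, regular timing achieves little, and it was argued in \cite{B} that the remaining fluctuations could make synapses unreliable. This raises the question of whether any insertion protocol can do substantially better, and whether reversible delivery helps.

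Known limits on biochemical feedback do not answer this question. The bound of Lestas, Vinnicombe and Paulsson \cite{LVP} concerns one species, and arises because the controller receives information at a finite rate. Yan et al.\ \cite{Yan} conjectured that mutually regulating species cannot all fluctuate less than they would without regulation. This has been proved for unit births \cite{RKH,A1} and geometric bursts, and fails for general bursts \cite{A2}. These theorems forbid a species from directly regulating its own production, and they allow all but one species to be sub-Poissonian. They also exclude conversion reactions, such as transfer between compartments, which are singled out in \cite{RKH} as requiring further work.

In this paper we answer the question for noninteracting vesicles with first-order release and degradation. Let $R$ be the mean number of synaptic visits that a resource would make if no vesicle were lost in transit, and let there be $d$ separately controlled sources ($d=1$ for the soma alone). We show that
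\begin{equation}\label{intro}
\sum_{k=1}^M(1-F_k)_+\le d\,\frac{1+\sqrt R}{2},\qquad x_+=\max(x,0),
\end{equation}
and that no smaller constant is valid for the whole class of models. Thus each source has a fixed budget of noise reduction, which the synapses must share. The inequality holds for any axonal geometry and any transit time distributions, and it involves no linear noise approximation. It covers every causal protocol satisfying a mild moment condition, including those with perfect information. The constant is approached by a threshold rule acting on a one-way chain of synapses.

The first step of the proof adapts an idea from linear control theory: the best performance attainable with few inputs is a distance to a translation-invariant subspace. See \cite{KS,BH} for limits of this type. The main new step is a sharp estimate of the part of the noise that lies in this subspace, uniformly over all transport networks.

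We introduce the model in section 2. In section 3 we bound the covariance under any protocol by the solution of a deterministic projection problem. In section 4 we estimate that projection and obtain (\ref{intro}), together with its analog for large vesicles (Theorem 1). In section 5 we show that the constants are optimal (Theorem 2) and find the optimal constant for fixed schedules (Theorem 3). Section 6 discusses the consequences and the limits of the analysis.

\section{Axonal transport model}

\subsection{Single vesicle dynamics}

Consider $M$ synapses, labeled $k=1,\dots,M$, and $d$ sources, labeled $a$. Each vesicle is inserted with a load of $C\ge1$ resources. Whenever a vesicle leaves a site $i$, which may be a source or a synapse, it draws an \emph{itinerary} $(k,\tau)$ from a probability distribution $J_{ki}(d\tau)$. It is then captured by synapse $k$ after a time $\tau\ge0$. The additional itinerary $(\partial,0)$ means that the vesicle is lost. No other restriction is placed on $J$, so it can describe advection-diffusion or a velocity jump process on a cable or a branched axon.

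While a vesicle is in a synapse, each of its resources degrades independently at rate $\gamma>0$, and the vesicle is released with its remaining load at rate $\beta\ge0$. Loads do not change in transit. We set
\begin{equation}
R=1+\beta/\gamma .
\end{equation}
The model of \cite{B} is the case $d=1$, $\beta=0$, with $J_{ka}$ the first passage flux into the $k$th target.

Unequal release rates $\beta_k$ are included by taking $\beta=\max_k\beta_k$ and adding fictitious releases followed by immediate recapture at the same synapse. When $C=1$, degradation in transit is a form of loss. Unequal rates $\gamma_k>0$ are then also included, by treating excess degradation as release followed by loss, which gives $R=\max_k(\beta_k+\gamma_k)/\min_k\gamma_k$. Hence the model contains every monomolecular reaction network with $d$ controlled inflows in which each species degrades.

\subsection{Insertion protocols}

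The axon is empty before time $0$. Each event has a \emph{type} $\eta=(i,k,\tau)$, consisting of its site and itinerary, and a \emph{size} $z$. An insertion has size $C$, a release has size equal to the load, and a degradation at $i$ has type $(i,\partial,0)$ and size $1$. Releases and degradations are called \emph{spontaneous}. Let the insertions occur at times $0\le t_1\le t_2\le\dots\le\infty$, with types $\eta_j=(a_j,k_j,\tau_j)$. A \emph{protocol} is any rule for choosing the $t_j$ and $a_j$ such that the following hold for some filtration $(\mathcal F_t)$.
\begin{itemize}
\item[(P1)] The spontaneous events form an adapted marked point process whose $\mathcal F_t$-intensities are the rates of section 2.1.
\item[(P2)] Each $t_j$ is a stopping time and $\eta_j$ is $\mathcal F_{t_j}$-measurable. Let $\mathcal G_j$ be generated by $t_1,\dots,t_j$, $\eta_1,\dots,\eta_{j-1}$, $a_j$ and the spontaneous events in $[0,t_j]$. Given $\mathcal G_j$, the itinerary $(k_j,\tau_j)$ has law $J_{ka_j}(d\tau)$.
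\item[(P3)] $\E\big[(\sum_j\e^{-\epsilon t_j})^2\big]<\infty$ for all $\epsilon>0$.
\end{itemize}
The first two conditions say that the controller cannot foresee spontaneous events or choose itineraries. It may use the entire past, and it may learn the destination and arrival time of a vesicle at the moment of departure. It may also react instantly and insert several vesicles at once. Condition (P3) holds if the second moment of the number of insertions in $[0,t]$ grows at most polynomially.

\subsection{Fano factors}

Let $N_k(t)$ be the number of resources in synapse $k$, and let $Q_k(t)$ be the sum of the squared loads of the vesicles there. To avoid assuming stationarity, we fix $\epsilon>0$ and use the Laplace transformed moments
\begin{equation}
\begin{gathered}
m_k=\int_0^\infty\e^{-2\epsilon t}\,\E N_k(t)\,dt,\qquad
\overline Q_k=\int_0^\infty\e^{-2\epsilon t}\,\E Q_k(t)\,dt,\\
\Gamma_{kl}=\int_0^\infty\e^{-2\epsilon t}\operatorname{Cov}[N_k(t),N_l(t)]\,dt .
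\end{gathered}
\end{equation}
These are finite by (P3). After discarding any synapse with $m_k=0$, define
\begin{equation}
F_k=\Gamma_{kk}/m_k,\qquad F_k^{P}=\overline Q_k/m_k .
\end{equation}
Steady-state values are limits as $\epsilon\to0$, as in \cite{B}, taken along a subsequence if necessary. When the moments converge as $t\to\infty$ with positive limiting means, the limit of $F_k$ is the usual stationary Fano factor.

The quantity $F_k^P$ is the Fano factor under Poisson insertion with the same mean rates. Indeed, $\E N_k$ and $\E Q_k$ are determined by linear equations that involve only the mean insertion rates, and $\Var N_k=\E Q_k$ for Poisson insertion. If $C=1$ then $F_k^P=1$. If $\beta=0$ then $F_k^P=(C+1)/2$ in steady state, as follows from equation (\ref{balance}) below.

\section{Mapping to a projection problem}

\subsection{Event weights and response functions}

We treat the two normalizations together by fixing $n\in\{1,2\}$. Put $v_k=m_k$ if $n=1$ and $v_k=\overline Q_k$ if $n=2$, and let $D=\operatorname{diag}(v_k)$. Introduce the rates
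\begin{equation}\label{rates}
\mu=\beta+\gamma+\epsilon,\qquad \alpha=\beta+n\gamma+2\epsilon,\qquad
\nu=\sqrt{\mu^2-\alpha\beta}.
\end{equation}
Expanding shows that
\begin{equation}\label{nu}
\nu^2=(\gamma+\epsilon)^2+(2-n)\beta\gamma,\qquad\text{and hence}\qquad \mu+\nu\ge\alpha .
\end{equation}

Define a finite measure on event types by
\[
\Lambda_n(A)=\E\sum_{\text{events }(t,\eta,z)}z^n\e^{-2\epsilon t}\,\mathbf 1_{\{\eta\in A\}} .
\]
Sizes are integers, so $\Lambda_1\le\Lambda_2$. By (P1), the degradations at synapse $i$ have total weight $\gamma m_i$, and the releases have weight $\beta v_iJ_{ki}(d\tau)$. Let $b_k$ be the integral of $\e^{-2\epsilon\tau}\Lambda_n(d\eta)$ over types with destination $k$.

Consider the sum of the $n$th powers of the loads in synapse $k$. Degradation within a vesicle of load $z$ lowers it at mean rate $\gamma z[z^n-(z-1)^n]=\gamma(2z^n-z)$. Adding all its jumps with weight $\e^{-2\epsilon t}$ gives $2\epsilon v_k=b_k-\beta v_k-\gamma(2v_k-m_k)$. It follows that
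\begin{equation}\label{balance}
b_k+\gamma m_k+\beta v_k=2\mu v_k,\qquad b_k\le\alpha v_k .
\end{equation}

Next define the discounted shift $(T_\tau u)(t)=\e^{-\epsilon\tau}u(t-\tau)$, with $T_\infty=0$. For a family $\ell=(\ell_1,\dots,\ell_M)$ of scalar or vector functions on $\R$, write
\begin{equation}
(J\ell)_i=\sum_{k=1}^M\int J_{ki}(d\tau)\,T_\tau\ell_k,\qquad
\nabla_\eta\ell=T_\tau\ell_k-\ell_i\quad\text{for }\eta=(i,k,\tau).
\end{equation}
Here $\ell_\partial=0$, and $\ell_a=0$ for a source $a$. Let the $k$th entry of $\Phi_i(t)\in\R^M$ be $\e^{-\epsilon t}$ times the probability that a resource in synapse $i$ at time $0$ is in synapse $k$ at time $t$. Set $\Phi_i(t)=0$ for $t<0$. Conditioning on the first release or degradation gives the backward equation
\begin{equation}\label{back}
\Phi_i'+\mu\Phi_i-\beta(J\Phi)_i=\delta(t)\,\mathbf e_i ,
\end{equation}
where $\mathbf e_i$ is the $i$th unit vector. Thus $\nabla_\eta\Phi$ is the mean response of the array to an event of type $\eta$ and unit size. Its average over insertions from source $a$ is $h_a=(J\Phi)_a$.

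\subsection{Martingale representation}

Let $\mathcal M(dt,d\eta,dz)$ be the counting measure of spontaneous events minus its compensator, and let $Y(t)=\e^{-\epsilon t}N(t)$. Then
\begin{equation}\label{rep}
Y=C\sum_jT_{t_j}\nabla_{\eta_j}\Phi+\int z\,T_t\nabla_\eta\Phi\;\mathcal M(dt,d\eta,dz).
\end{equation}
To see this, take Laplace transforms. Let $\widetilde\Phi$ have columns $\widetilde\Phi_i$, and put $\widetilde J_{ki}(s)=\int\e^{-(s+\epsilon)\tau}J_{ki}(d\tau)$ for synapses $k,i$. Since $N$ is the sum of its jumps, the sum of $zT_t\nabla_\eta\Phi$ over all events has transform $\widetilde\Phi\,(s+\epsilon)\widetilde Y$. The compensator has transform $\widetilde\Phi\,(\beta\widetilde J-\beta-\gamma)\widetilde Y$. The difference is $\widetilde\Phi\,(s+\mu-\beta\widetilde J)\widetilde Y$, which equals $\widetilde Y$ by (\ref{back}).

We work in $\mathcal H=L^2([0,\infty);\mathbb C^M)$. Call a bounded measurable family $u_\eta\in\mathcal H$ \emph{centered} if its average over the itinerary of an insertion is zero for each source. For such a family put
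\[
S[u]=C\sum_jT_{t_j}u_{\eta_j}+\int z\,T_tu_\eta\;\mathcal M(dt,d\eta,dz).
\]
The sum converges in mean square by (P3), and the integral does so because $\Lambda_2$ is finite. For centered families $u$ and $w$ we have
\begin{equation}\label{iso}
\E S[u]=0,\qquad \E\langle S[u],S[w]\rangle=\int\langle u_\eta,w_\eta\rangle\,\Lambda_2(d\eta).
\end{equation}
For the product of the two integrals this is the isometry for compensated point processes \cite{Bremaud}. The diagonal terms of the two sums supply the insertion part of $\Lambda_2$. The product of insertion terms $j<j'$ has mean zero, by conditioning on $\mathcal G_{j'}$. For the product of the $j$th insertion term with an integral, split the integral at $t_j$. The part over $[0,t_j]$ is $\mathcal G_j$-measurable, so it contributes zero by (P2). The part over $(t_j,\infty)$ gives the integral of a predictable function against $\mathcal M$, which also has mean zero.

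\subsection{The noise that feedback cannot cancel}

Fix an orthogonal projection $P$ on $\R^M$ and let $B=PD^{-1/2}$. Let $\mathcal V\subset\mathcal H$ be the closed span of the functions $T_tBh_a$, over all $t\ge0$ and all sources $a$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Equation (\ref{rep}) can be written as
\[
BY=C\sum_jT_{t_j}Bh_{a_j}+S[u],
\]
where $u_\eta=B\nabla_\eta\Phi$ for a spontaneous event and $u_\eta=B\nabla_\eta\Phi-Bh_a$ for an insertion from $a$. Set
\[
w_\eta=(I-\Pi)u_\eta=(I-\Pi)B\nabla_\eta\Phi .
\]
Both families are centered. We claim that
\begin{equation}\label{causal}
\E\langle T_{t_j}Bh_{a_j},S[w]\rangle=0\qquad\text{for every }j.
\end{equation}
If $t\le t_j$ then $\langle T_{t_j}Bh_a,T_tw_\eta\rangle=\e^{-2\epsilon t}\langle T_{t_j-t}Bh_a,w_\eta\rangle=0$, since $w_\eta\perp\mathcal V$. This disposes of the insertions $j'\le j$ and of the integral over $[0,t_j]$. The insertions $j'>j$ have mean zero given $\mathcal G_{j'}$, and the integral over $(t_j,\infty)$ has a predictable integrand. This proves (\ref{causal}).

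By (P3) we may sum (\ref{causal}) over $j$. Together with (\ref{iso}) this gives
\[
\E\langle BY-\E BY,S[w]\rangle=\int\|w_\eta\|^2\,\Lambda_2(d\eta)=\E\|S[w]\|^2 .
\]
Now $\E\|BY-\E BY\|^2=\tr B\Gamma B^\top$. The Cauchy--Schwarz inequality and $\Lambda_2\ge\Lambda_n$ therefore imply
\begin{equation}\label{proj}
\tr B\Gamma B^\top\ge\int\|B\nabla_\eta\Phi\|^2\,\Lambda_n(d\eta)-\int\|\Pi B\nabla_\eta\Phi\|^2\,\Lambda_n(d\eta).
\end{equation}
The protocol now enters the right-hand side only through mean quantities.

\section{Calculation of the noise budget}

\subsection{An energy identity}

Both integrals in (\ref{proj}) can be handled with one identity. We use the subscripts $+$ and $-$ for norms and inner products on $t>0$ and $t<0$. Suppose that the scalar functions $\ell_i\in L^2(\R)$ satisfy
\begin{equation}\label{hom}
\ell_i'=-\mu\ell_i+\beta y_i\quad\text{for }t>0,\qquad\text{where }y_i=(J\ell)_i .
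\end{equation}
We have $\|T_\tau\ell_k\|_+^2=\e^{-2\epsilon\tau}\big(\|\ell_k\|_+^2+\int_{-\tau}^0|\ell_k|^2dt\big)$. Expanding the square and inserting the event weights gives
\[
\int\|\nabla_\eta\ell\|_+^2\,\Lambda_n(d\eta)
=\sum_i\Big[(b_i+\gamma m_i+\beta v_i)\|\ell_i\|_+^2-2\beta v_i\Re\langle\ell_i,y_i\rangle_+\Big]+\mathcal E,
\]
where
\[
\mathcal E=\int\Big(\e^{-2\epsilon\tau}\int_{-\tau}^0|\ell_k(t)|^2dt\Big)\Lambda_n(d\eta).
\]
By (\ref{balance}) and (\ref{hom}), the term in square brackets equals $-2v_i\Re\langle\ell_i,\ell_i'\rangle_+$. Hence
\begin{equation}\label{energy}
\int\|\nabla_\eta\ell\|_+^2\,\Lambda_n(d\eta)=\sum_iv_i|\ell_i(0^+)|^2+\mathcal E .
\end{equation}

The term $\mathcal E$ accounts for vesicles in transit. Its integrand can be written as $\e^{-2\epsilon\tau}\|\ell_k\|_-^2-\|T_\tau\ell_k\|_-^2$. The first part integrates to $\sum_kb_k\|\ell_k\|_-^2$. In the second part we keep only the releases, and use Jensen's inequality in the form $\sum_k\int J_{ki}(d\tau)\|T_\tau\ell_k\|_-^2\ge\|y_i\|_-^2$. Since $b_k\le\alpha v_k$,
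\begin{equation}\label{transit}
0\le\mathcal E\le\sum_iv_i\big(\alpha\|\ell_i\|_-^2-\beta\|y_i\|_-^2\big).
\end{equation}

As a first application, take $\ell_i$ to be the $l$th entry of $B\Phi_i$. Then $\mathcal E=0$ and $\ell_i(0^+)=B_{li}$. Summing (\ref{energy}) over $l$ yields
\begin{equation}\label{first}
\int\|B\nabla_\eta\Phi\|^2\,\Lambda_n(d\eta)=\tr BDB^\top=\tr P .
\end{equation}

\subsection{Estimate of the projection}

The Laplace transform maps $\mathcal H$ unitarily onto the Hardy space $H^2(\mathbb C^M)$ of the right half-plane. We use the Beurling--Lax theorem \cite{Lax}: the image of a nonzero closed subspace invariant under right translations has the form $\Theta H^2(\mathbb C^{d'})$. Here $\Theta(s)$ is a bounded analytic $M\times d'$ matrix with $\Theta^*\Theta=I$ almost everywhere on the imaginary axis.

If $\mathcal V=0$ there is nothing to estimate. Otherwise apply the theorem to $\mathcal V$ and write $B\widetilde h_a=\Theta g_a$. The functions $\e^{-st}g_a(s)$ span a dense subspace of $H^2(\mathbb C^{d'})$, so the $d$ vectors $g_a(1)$ span $\mathbb C^{d'}$. Thus $d'\le d$. The projection $\Pi$ acts by multiplying the transform by $\Theta^*$, restricting the resulting function of time to $t>0$, and multiplying the transform by $\Theta$.

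For each column $\theta$ of $\Theta$, define $\ell_i^\theta\in L^2(\R)$ through its two-sided transform on the imaginary axis,
\[
\widetilde\ell_i^{\,\theta}(s)=\theta(s)^*B\widetilde\Phi_i(s),\qquad\Re s=0 .
\]
Multiplication of transforms commutes with shifts, so
\begin{equation}\label{columns}
\|\Pi B\nabla_\eta\Phi\|^2=\sum_\theta\|\nabla_\eta\ell^\theta\|_+^2 .
\end{equation}
Fix one column, drop the superscript, and put $y_i=(J\ell)_i$. Equation (\ref{back}) becomes
\begin{equation}\label{ell}
(s+\mu)\widetilde\ell_i-\beta\widetilde y_i=(\nu-s)\widetilde\phi_i,\qquad\text{where}\quad
\widetilde\phi_i(s)=\frac{\theta(s)^*B\mathbf e_i}{\nu-s}.
\end{equation}
On the imaginary axis, $\widetilde\phi_i$ is the complex conjugate of the $H^2$ function $(B^\top\theta)_i/(\nu+s)$. Hence $\phi_i$ belongs to $L^2(\R)$ and vanishes for $t>0$. Moreover $\sum_iv_i|\theta^*B\mathbf e_i|^2=|P\theta|^2\le1$, so Plancherel's theorem gives
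\begin{equation}\label{phi}
\sum_iv_i\|\phi_i\|_-^2\le\frac1{2\pi}\int_{-\infty}^\infty\frac{d\omega}{\nu^2+\omega^2}=\frac1{2\nu}.
\end{equation}
This is the step at which the number of synapses drops out.

By (\ref{ell}), the function $\chi_i=\ell_i+\phi_i$ has derivative $\chi_i'=\nu\phi_i-\mu\ell_i+\beta y_i$ in $L^2(\R)$. In particular $\chi_i$ is continuous, equation (\ref{hom}) holds, and $\chi_i(0)=\ell_i(0^+)$. For almost every $t$,
\begin{align*}
\frac{d}{dt}|\chi_i|^2&=(\mu+\nu)\big(|\phi_i|^2-|\ell_i|^2\big)-(\mu-\nu)|\chi_i|^2+2\beta\Re(\overline{\chi_i}\,y_i)\\
&\le(\mu+\nu)\Big(|\phi_i|^2-|\ell_i|^2+\frac\beta\alpha|y_i|^2\Big).
\end{align*}
The second line is the arithmetic-geometric mean inequality, because the coefficients $\mu-\nu$ and $(\mu+\nu)\beta/\alpha$ have product $\beta^2$. Integrating over $t<0$, we find
\[
|\ell_i(0^+)|^2+\frac{\mu+\nu}{\alpha}\big(\alpha\|\ell_i\|_-^2-\beta\|y_i\|_-^2\big)\le(\mu+\nu)\|\phi_i\|_-^2 .
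\]
Multiply by $v_i$ and sum over $i$. By (\ref{transit}) and $\mu+\nu\ge\alpha$, the second term on the left then sums to at least $\mathcal E$. Equations (\ref{energy}) and (\ref{phi}) now give
\begin{equation}\label{second}
\int\|\nabla_\eta\ell\|_+^2\,\Lambda_n(d\eta)\le\frac{\mu+\nu}{2\nu}.
\end{equation}

Combining (\ref{proj}), (\ref{first}), (\ref{columns}) and (\ref{second}), we obtain
\begin{equation}\label{matrix}
\tr\Big[P\big(I-D^{-1/2}\Gamma D^{-1/2}\big)\Big]\le\frac d2\Big(1+\frac\mu\nu\Big).
\end{equation}
For $n=1$, the Cauchy--Schwarz inequality and (\ref{nu}) give
\[
\mu^2\le(1+\beta/\gamma)\big[(\gamma+\epsilon)^2+\beta\gamma\big]=R\nu^2 .
\]
For $n=2$ we have $\mu/\nu=1+\beta/(\gamma+\epsilon)\le R$. Finally, choose $P$ to project onto the coordinates with $\Gamma_{kk}<v_k$. We have proved the following.

\begin{theorem}
For every transport model of section 2.1, every protocol satisfying {\rm(P1)--(P3)}, and every $\epsilon>0$,
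\begin{align}
\sum_{k=1}^M(1-F_k)_+&\le d\,\frac{1+\sqrt R}2,\label{A}\\
\sum_{k=1}^M\Big(1-\frac{F_k}{F_k^P}\Big)_+&\le d\,\frac{1+R}2.\label{B}
\end{align}
Both inequalities therefore also hold in steady state.
\end{theorem}

Since $P$ is arbitrary in (\ref{matrix}), the same constants bound the sum of the positive eigenvalues of $I-D^{-1/2}\Gamma D^{-1/2}$. The budget thus applies to collective modes of the array as well as to individual synapses.

\section{Optimal insertion protocols}

From now on we work in steady state and set $\epsilon=0$ in (\ref{rates}). It suffices to take $d=1$, since disjoint independent copies give the general case. Define the \emph{conveyor} to be a chain of synapses labeled $0,\dots,L$ with zero transit times. Inserted vesicles enter synapse $0$, those released from $k<L$ enter $k+1$, and those released from $L$ are lost.

\subsection{Feedback on a weighted inventory}

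Introduce the weighted inventory
\begin{equation}
W(t)=\sum_{k=0}^Lc^kN_k(t),\qquad c=\frac{\alpha}{\mu+\nu}.
\end{equation}
Explicitly, $c=\sqrt R/(1+\sqrt R)$ for $n=1$ and $c=1$ for $n=2$. We take $C=1$ when $n=1$, so that $v_k$ is the mean of $Q_k$ in both cases. The protocol is to insert a vesicle immediately whenever $W$ is below a threshold $W_0$. In inventory theory this is known as a base-stock rule \cite{Zipkin}.

Spontaneous events cannot increase $W$, so $W_0\le W<W_0+C$ at all times. The nonempty vesicles therefore form a finite-state Markov chain. Conditions (P1)--(P3) hold, and the law of the chain converges to a stationary law. Let $m_k,v_k,\Gamma$ now denote the stationary moments, and let $\lambda$ be the mean insertion rate. The balance equations give
\begin{equation}\label{means}
m_k=\frac{\lambda C\beta^k}{\mu^{k+1}},\qquad
v_k=m_k+\frac{\lambda C(C-1)\beta^k}{(\beta+2\gamma)^{k+1}} .
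\end{equation}
Since $\Var W\le C^2/4$ and $W_0\le\sum_km_k\le Rv_0$, we have
\begin{equation}\label{varW}
\frac{\Var W}{v_0}\le\frac{RC^2}{4W_0}.
\end{equation}
If $\beta=0$, take $L=0$. Then $F_0/F_0^P\to0$ as $W_0\to\infty$, for any fixed $C$, so the bound $1$ is approached. Assume from now on that $\beta>0$.

Insertion changes only $N_0$. For $k\ge1$, the drift of $N_k$ is $\beta N_{k-1}-\mu N_k$. Its squared jumps accumulate at mean rate $\beta v_{k-1}+\beta v_k+\gamma m_k=2\mu v_k$. For $k\ge2$, the products of its jumps with those of $N_{k-1}$ accumulate at mean rate $-\beta v_{k-1}$. The stationary covariance equations for $j,k\ge1$ are therefore
\begin{equation}\label{lyap}
2\mu\Gamma_{jk}-\beta(\Gamma_{j-1,k}+\Gamma_{j,k-1})=2\mu D_{jk}-\beta(D_{j-1,k}+D_{j,k-1}).
\end{equation}
Let $\widehat\Gamma$ and $\widehat D$ be obtained by dividing the $(j,k)$ entries of $\Gamma$ and $D$ by $v_0(\beta/\alpha)^{(j+k)/2}$. Put
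\[
\Delta=\widehat D-\widehat\Gamma,\qquad r=\frac{\sqrt{\alpha\beta}}{\mu+\nu},\qquad
\sigma=\frac{\sqrt{\alpha\beta}}{\mu}=\frac{2r}{1+r^2},
\]
so that $r<\sigma<1$. Equation (\ref{lyap}) becomes
\begin{equation}\label{rec}
(1+r^2)\Delta_{jk}=r(\Delta_{j-1,k}+\Delta_{j,k-1}),\qquad1\le j,k\le L .
\end{equation}
The matrices $\widehat D$ and $\widehat\Gamma$ are positive semidefinite, so their entries are bounded by their traces. Induction on $\min(j,k)$ in (\ref{rec}) then gives
\begin{equation}\label{decay}
|\Delta_{jk}|\le\sigma^{\min(j,k)}\big(\tr\widehat D+\tr\widehat\Gamma\big).
\end{equation}

To extract the trace of $\Delta$, introduce the Green's function
\[
G_{jk}=\frac{r^{|j-k|}-r^{j+k}}{1-r^2},\qquad j,k\ge0 .
\]
It vanishes when $j=0$ or $k=0$, and it satisfies
\[
(1+r^2)G_{jk}-r(G_{j+1,k}+G_{j,k+1})=\delta_{jk}-r^{j+k}.
\]
Multiply (\ref{rec}) by $G_{jk}$ and sum by parts. With $x=(1,r,\dots,r^L)^\top$, the result is
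\[
\tr\Delta-x^\top\Delta x=-2r\sum_{k=1}^LG_{L+1,k}\Delta_{Lk}.
\]
Since $0\le G_{L+1,k}\le\sigma^{L-k}/(1-r^2)$, equation (\ref{decay}) implies
\begin{equation}\label{error}
|\tr\Delta-x^\top\Delta x|\le\kappa_L\big(\tr\widehat D+\tr\widehat\Gamma\big),\qquad
\kappa_L=\frac{2L\sigma^L}{1-r^2}.
\end{equation}

We now choose the parameters for each $L$. If $n=1$ then $\widehat D=I$. If $n=2$, equation (\ref{means}) shows that $\widehat D$ is independent of $W_0$ and tends to $I$ as $C\to\infty$. In that case choose $C$ so that $\|\widehat D-I\|\le L^{-2}$. Since $r\sqrt{\alpha/\beta}=c$, we have $x^\top\widehat\Gamma x=\Var W/v_0$. By (\ref{varW}) we can choose $W_0$ to make this at most $1/L$. Equation (\ref{error}) then gives
\[
\tr\widehat\Gamma=\tr\widehat D-\tr\Delta\le\tr\widehat D+1/L+\kappa_L\big(\tr\widehat D+\tr\widehat\Gamma\big),
\]
so $\tr\widehat\Gamma=O(L)$ as $L\to\infty$. Thus the right-hand side of (\ref{error}) tends to zero, and
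\[
\sum_{k=0}^L\Big(1-\frac{\Gamma_{kk}}{v_k}\Big)=\sum_{k=0}^L\frac{\Delta_{kk}}{\widehat D_{kk}}
=\tr\Delta+O(1/L)\longrightarrow\frac1{1-r^2}=\frac12\Big(1+\frac\mu\nu\Big).
\]
Here $\mu/\nu=\sqrt R$ for $n=1$ and $\mu/\nu=R$ for $n=2$. This proves the converse to Theorem 1.

\begin{theorem}
Fix $R\ge1$ and $d\ge1$. In each of {\rm(\ref{A})} and {\rm(\ref{B})}, the supremum of the steady-state left-hand side over all $M$, $J$, $C$ and protocols equals the right-hand side. For {\rm(\ref{A})} it suffices to take $C=1$. For {\rm(\ref{B})} with $R=1$, any fixed $C$ suffices.
\end{theorem}

The means decay along the conveyor, but requiring approximate synaptic democracy does not lower the constant in (\ref{A}). Take $C=1$ and replace synapse $k$ by $M_k=\lceil A(\beta/\mu)^k\rceil$ synapses, among which each arriving vesicle chooses uniformly. Apply the same protocol to the totals. By binomial thinning, each new synapse has $1-F=(1-F_k)/M_k$, so the sum is unchanged. The ratios of the new means tend to $1$ as $A\to\infty$.

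\subsection{Fixed schedules}

For comparison, take $C=d=1$, let $J$ be arbitrary, and let the insertion times be deterministic. Let $p_k(t)$ be the probability that a resource inserted at time $0$ is in synapse $k$ at time $t$. Then $N_k(t)$ is a sum of independent Bernoulli variables with means $p_k(t-t_j)$, and in steady state
\[
1-F_k=\int_0^\infty p_k^2\,dt\Big/\int_0^\infty p_k\,dt .
\]
For $\beta=0$ this agrees with the formula of \cite{B}. Put $q=\beta/\mu$ and $g_l(t)=\e^{-\mu t}(\mu t)^l/l!$. Conditioning on the number $l$ of releases gives
\[
p_k=\sum_{l\ge0}q^l\,\rho_{kl}*g_l .
\]
Here $\rho_{kl}$ is the distribution of the total transit time of $l+1$ successive trips, restricted to those ending at $k$. Its mass $\pi_{kl}$ satisfies $\sum_k\pi_{kl}\le1$, and $\int p_k\,dt=\sum_lq^l\pi_{kl}/\mu$. The Minkowski and Cauchy--Schwarz inequalities give
\[
\|p_k\|^2\le\Big(\sum_lq^l\pi_{kl}\|g_l\|\Big)^2\le\Big(\int_0^\infty p_k\,dt\Big)\sum_lq^l\pi_{kl}\,\mu\|g_l\|^2 .
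\]
Since $\mu\|g_l\|^2=2^{-2l-1}\binom{2l}{l}$, it follows that
\[
\sum_k(1-F_k)\le\frac12\sum_{l\ge0}\binom{2l}{l}\Big(\frac q4\Big)^l=\frac1{2\sqrt{1-q}}=\frac{\sqrt R}2 .
\]
On the conveyor $p_k=q^kg_k$, so the left-hand side is the partial sum of this series up to $l=L$.

\begin{theorem}
For $C=d=1$ and deterministic insertion times, the supremum over $M$ and $J$ of the steady-state value of $\sum_k(1-F_k)_+$ is $\sqrt R/2$. It is approached by periodic insertion, at any rate, into a long conveyor.
\end{theorem}

Thus for unit vesicles and one source, the optimal budget with perfect feedback exceeds the optimal budget with a clock by exactly $1/2$, for every $R$.

\section{Discussion}

We have found the largest total reduction of synaptic noise that regulated insertion can achieve when vesicles move independently. For the irreversible model of \cite{B}, equation (\ref{B}) gives the steady-state bound
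\begin{equation}
\frac1M\sum_{k=1}^MF_k\ge\Big(1-\frac1M\Big)\frac{C+1}2 .
\end{equation}
The bursty fluctuations found in \cite{B} therefore persist at most synapses of a large array under every protocol.

Reversible delivery enlarges the budget, because one well-timed vesicle can serve several synapses in turn. However, the gain in (\ref{A}) is only of order $\sqrt R$. If $F_k\le1/2$ at all $M\ge d$ synapses, then $R\ge(M/d-1)^2$. As an illustration, a lifetime of five days and a residence time of one minute give $R=7200$ and a budget of about $43$. For one soma and $10^4$ synapses, the average Fano factor then exceeds $0.995$.

\subsection*{Local regulation}

Capture that depends on synaptic content escapes the bound. For example, take $C=1$, $\beta=0$ and Poisson insertion, and suppose that each synapse has finitely many slots and discards vesicles when full. Each synapse is then an Erlang loss system, and all the Fano factors tend to zero as the insertion rate grows. Local synthesis offers another escape, by increasing $d$. This suggests an experimental use of (\ref{A}), which requires no knowledge of motor dynamics or retrograde signaling. If measured Fano factors violate it with $d=1$, then somatic feedback combined with independent transport and first-order kinetics cannot explain them.

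\subsection*{Interacting motors}

Our analysis does not cover exclusion between motors. In the model of \cite{BL}, release also requires an empty motor. That mechanism is covered when the density of empty motors is treated as a fixed profile, but not when their number fluctuates. It would be interesting to know whether such interactions can raise the budget above order $\sqrt R$.

\subsection*{Finite arrays and fixed vesicle size}

The examples of section 5.1 use instantaneous transfer, large copy numbers and, for $R>1$, many synapses. A given axon may have a much smaller budget, for which (\ref{proj}) provides a bound adapted to its transport kinetics. For $R>1$ we have not determined the optimal constants at fixed $M$, or the optimal constant in (\ref{B}) at fixed $C>1$.

\end{document}
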